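\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{fact}{Fact}
\newcommand{\gap}{\textsc{Gap-Scrabble}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Scrabble with Hidden Racks and Exchanges is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the complexity of two-player Scrabble when tiles are drawn at random, racks are hidden and players may exchange tiles. The board and the bag are unbounded, racks hold seven tiles, and six consecutive turns without a placement end the game. For a fixed artificial dictionary over 21 letters, approximating the winning probability of a given position to inverse-polynomial accuracy is EXPTIME-complete. If exchanges are forbidden, or racks are visible, the same problem is in PSPACE.
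\end{abstract}

\section{Introduction}

A Scrabble player sees the board and her own seven tiles. She sees neither her opponent's rack nor the tiles she is about to draw, and if she dislikes her rack she may spend a turn exchanging part of it with the bag. This paper asks how hard it is to play well under these conditions.

Demaine and Hearn \cite{DH} asked for the complexity of the two-player game, and suggested a variant in which both racks and the order of the bag are known. Lampis, Mitsou and So{\l}tys \cite{LMS} proved that variant PSPACE-complete, even with a constant alphabet, dictionary and rack. We know of no corresponding result for the game with hidden tiles. That hidden tiles affect optimal play was recently illustrated by Ballard and Chow \cite{BC}, who composed a position calling for a randomized bluff.

One might expect the answer to remain PSPACE. Chess and Go owe their EXPTIME-hardness to exponentially long plays, whereas a Scrabble board fills up after polynomially many moves. Abstract games of polynomial length with private information can capture EXPTIME \cite{FKS,FK}, but those constructions use long secrets or a referee who talks privately to each player. The entire hidden state of a Scrabble game is fourteen tiles.

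We prove that the game is EXPTIME-complete nevertheless. As in \cite{LMS}, the input is an arbitrary position with a board and a bag of unbounded size, all tiles are worth one point, and the dictionary is fixed but artificial. We use racks of seven tiles and the tournament rule that six scoreless turns end the game. For every $\delta>0$, it is EXPTIME-hard to estimate the winning probability of a position of size $n$ within $n^{-\delta}$, or to choose between two placements whose values differ by that much. So neither task has a polynomial-time algorithm, and this conclusion needs no complexity assumption.

We also locate the source of the difficulty. If exchanges are forbidden, or if racks are visible, the winning probability can be approximated in polynomial space, even within $2^{-n}$. Without exchanges, the current rack sums up everything useful that a player knows privately. With exchanges, the tiles she threw back long ago still tell her something about her opponent. We show that this weak evidence can commit her to a long secret of which the racks and the board keep no record.

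The commitment is a chain of two bets, each scored by a quadratic rule \cite{Brier}. Scoring one player's report against another's is the idea of peer prediction \cite{MRZ}. The closest construction we know is by Gensbittel, P\k{e}ski and Renault \cite{GPR}, who use a chain of reports to show that beliefs of arbitrarily high order about one bit matter in zero-sum games. They are free to design the players' signals. Here the signals must come from an ordinary bag, and the players must find it in their interest to produce them.

\section{The model - Definitions}

Fix an alphabet $\Sigma$ and a finite dictionary $\Delta\subset\Sigma^*$. The players are Alice and Bob. A \emph{word} on the board is a maximal horizontal or vertical run of at least two tiles.

\begin{definition}
A \emph{position} consists of a square board whose tiles are connected and whose words belong to $\Delta$, a multiset of tiles called the \emph{bag}, two \emph{racks}, two scores, the player to move, and the number of turns since the last placement. Its \emph{size} is the length of a description listing every square and every tile.
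\end{definition}

Racks hold seven tiles as long as the bag lasts. On each turn a player does one of the following.
\begin{itemize}
\item She \emph{places} tiles from her rack in one row or column, so that they lie in a single word and touch the tiles already on the board. All words containing a new tile must belong to $\Delta$. She scores their total length, plus 50 if she used seven tiles, and refills her rack from the bag.
\item She \emph{exchanges}, provided that the bag has at least seven tiles. She sets some tiles aside, draws as many new ones, and then puts the old ones in the bag. Her opponent learns only their number.
\item She \emph{passes}.
\end{itemize}
Tiles are drawn one at a time, uniformly at random, and are seen only by the player who draws them. The game ends after six consecutive turns without a placement, or when the bag and one rack are empty. Each player then loses a point for every tile left on her rack, and the higher score wins. There are no blanks or premium squares.

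\begin{definition}
The \emph{value} of a position is the probability that Alice wins under optimal mixed strategies, a tie counting as half a win. The position itself is known to both players, and they remember everything they see afterwards. In the problem $\gap_\delta$ we are given a position of size $n$ and a rational $\theta$ that differs from its value by at least $n^{-\delta}$. We must decide whether the value exceeds $\theta$.
\end{definition}

\begin{lemma}\label{lem:upper}
The value of a position can be computed exactly in exponential time.
\end{lemma}

\begin{proof}
There are $O(n)$ turns, so the game tree has exponential size. The value of a two-player zero-sum game with perfect recall is computable in time polynomial in the size of its tree \cite{KM}. \qed
\end{proof}

We will reduce from games in which one player has a secret and all moves are public.

\begin{definition}
A \emph{sealed game} is given by a number $\ell$, a sequence of turns and a Boolean circuit $D$. Alice privately receives a uniformly random \emph{secret} $s\in\{0,1\}^\ell$. On each turn the designated player announces a bit. Alice wins if $D(s,y)=1$, where $y$ is the sequence of announced bits.
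\end{definition}

\begin{lemma}\label{lem:sealed}
Let $L\in\mathrm{EXPTIME}$. From a string $w$ one can construct in polynomial time a sealed game whose value for Alice is at least $3/4$ if $w\in L$, and at most $1/4$ otherwise.
\end{lemma}

This is an adaptation of the refereed games of Feige and Kilian \cite{FK}, with one-time pads in place of private channels. Its proof, like the other proofs we postpone, is in the appendix.

\section{Control of the placements}

We first show that a fixed dictionary can confine the players to a prescribed graph of moves. Only seven \emph{playable} letters will occur in the bag and on the racks: the \emph{digits} $0,1$, the \emph{keys} $\A,\B$, and the \emph{rare} letters $\E,\PP,\Q$. A rack is \emph{lucky} if it contains
\begin{itemize}
\item $\A$, together with $\E$ or two $\Q$'s; or
\item $\B$, together with $\E$, $\PP$ or two $\Q$'s.
\end{itemize}

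A \emph{node} is a group of empty squares, its \emph{holes}, which must be filled in one move. Some holes are marked as \emph{windows}. The seven types of node are listed in Table~\ref{tab:types}.

\begin{table}
\centering
\begin{tabular}{|l|c|c|p{7.4cm}|}
\hline
Type & Holes & Windows & Admissible fillings\\
\hline\hline
plain & 3 & 0 & No rare tile.\\
\hline
five & 5 & 3 & Digits only. The windows read $000$, $001$, $010$, $100$, $011$, $111$ when the filling has $0,1,2,3,4,5$ ones, respectively.\\
\hline
show & 7 & 2 & Any tiles. The first window holds $\PP$ iff there is exactly one rare tile and it is $\PP$. Likewise for the second window and $\Q$.\\
\hline
coin & 7 & 1 & Any tiles. The window holds $1$ iff some tile is $1$.\\
\hline
exit & 7 & 0 & A lucky rack.\\
\hline
$\A$-exit & 7 & 0 & A rack that is lucky or contains $\A$.\\
\hline
$\B$-exit & 7 & 0 & A rack that is lucky or contains $\B$.\\
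\hline
\end{tabular}
\smallskip
\caption{The types of node.}\label{tab:types}
\end{table}

\begin{definition}
A \emph{script} is a rooted acyclic digraph of nodes, each \emph{worth} $2W$, $4W$ or $6W$ points for a constant $W$. In-degrees and out-degrees are at most two, and no arc leads from a node of out-degree two to a node of in-degree two. Some plain nodes without successors are \emph{probes}. A probe has a condition: either that a specified plain node, not itself a probe, is filled, or that a specified window holds a specified letter from $\{1,\PP,\Q\}$. No plain node or window is inspected by two probes.
\end{definition}

The \emph{links} of a script are the following sets: a node with its two successors; a node with its two predecessors; the two ends of any other arc; and a probe with the node it inspects. In the first two cases the first-mentioned node is the \emph{centre}. A \emph{$c$-drawing} maps the nodes to $\mathbb Z^2$, at most $c$ to each point, so that nodes in a common link are within distance three, and the height of each centre is strictly between those of the other two nodes of its link. Planarity is not required.

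\begin{lemma}\label{lem:script}
For every $c$ there are a finite dictionary over 21 letters and an integer $W$ with the following property. From a $c$-drawing of a script one can construct in polynomial time a connected board on which only the root is filled, such that, as long as the racks contain only playable letters:
\begin{enumerate}
\item the filled nodes form a directed path from the root;
\item the legal placements are exactly the admissible fillings of a successor of the last filled node, where a probe can be filled only if its condition holds;
\item each placement scores the worth of its node.
\end{enumerate}
\end{lemma}

\section{Hardness due to exchange of the tiles}

\begin{theorem}\label{thm:main}
There is a finite dictionary over 21 letters for which $\gap_\delta$, with hidden racks of seven tiles and with exchanges, is EXPTIME-complete for every fixed $\delta>0$.
\end{theorem}

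Membership follows from Lemma~\ref{lem:upper}, and the rest of this section proves hardness. Fix $L\in\mathrm{EXPTIME}$, a sufficiently long input $w$, and the sealed game of Lemma~\ref{lem:sealed}. By padding the secret we may assume $\ell\ge|w|$. Put $m=\ell^2$. Asymptotic notation refers to $|w|\to\infty$.

\subsection{Construction Sketch}

Play has three phases. In the \emph{exchange phase} Alice repeatedly exchanges five tiles in the hope of a lucky rack. Let $x_t$ be the number of zeros she discards the $t$-th time. These numbers supply her secret. In the \emph{announcement phase} the players play the sealed game, and Alice then reports $x$. In the \emph{payoff phase} the board holds a lottery whose odds depend on what was announced.

The difficulty is to make Alice report $x$ truthfully. Bob will always keep a spare $0$ on his rack, until the time $\tau$, if any, when he draws a $\Q$ that takes its place. From then on the bag has one more $0$ than it would otherwise have. Consequently Alice's odds for $\tau=t$ against $\tau=t+1$ depend on $x_t$, and making her bet on $\tau$ makes her reveal $x$.

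The board does not know $\tau$ either, so Bob reports it after Alice has bet. Alice starts with a second $\Q$, which she throws back if she draws $\PP$. The later Bob drew his $\Q$, the likelier it is to have been hers. Making him bet on whether she holds $\PP$ therefore makes him reveal $\tau$. This last bet can be settled, because Alice finally places her whole rack on the board.

\subsection{The initial position}

Alice holds $\A$, $\Q$ and five zeros. Bob holds $\B$ and six zeros. The bag contains $\E$, $\PP$, $\Q$, and $N/2$ copies of each digit, where $N$ is chosen below. Alice leads by $W$, Bob is to move, and five turns have gone by without a placement. There are only four rare tiles, so every rack can fill a plain, show or coin node.

\paragraph{Exchange phase.}
The root, a plain node, is followed by a path
\[
b_1,a_1,b'_1,\quad b_2,a_2,b'_2,\quad\dots,\quad b_m,a_m,b'_m
\]
of nodes of type five. The nodes $a_t$ are meant for Alice and the others for Bob. Each also has a second successor, which is a dead end: a $\B$-exit for $b_t$, an $\A$-exit for $a_t$, and an exit for $b'_t$. The nodes $b_t$ are worth $4W$, the nodes $b'_t$ with $t<m$ are worth $2W$, and every other node of the script is worth $6W$.

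\emph{Cycle $t$} consists of the placements at $b_t,a_t,b'_t$ and their refills. For $t<m$, \emph{pause $t$} consists of the turns at whose start $b'_t$ is the last filled node. In the intended play Alice exchanges during a pause, and Bob then ends it by filling $b_{t+1}$.

\paragraph{Announcement phase.}
The path continues from $b'_m$ through plain nodes. To let a player announce a bit we give a node two successors that have a common successor, and probe one of the two. Extra plain nodes ensure that the choice falls to the desired player. The announcements are, in this order:
\begin{enumerate}
\item the moves $y$ of the sealed game;
\item numbers $\hat x_1,\dots,\hat x_{m-1}\in\{0,\dots,7\}$, by Alice;
\item a number $\hat\tau\in\{1,\dots,m\}$, by Bob (an invalid code is read as $m$).
\end{enumerate}
Two consecutive show nodes follow, the first for Alice and the second for Bob. We write $\alpha=\PP$ or $\alpha=\Q$ if Alice shows exactly one rare tile and it is that letter, and $\alpha=\bot$ otherwise. We define $\beta$ in the same way for Bob.

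Call $t\le m-2$ \emph{good} if Bob fills all of $b'_t,b_{t+1},b'_{t+1},b_{t+2}$ with zeros. Let $s(\hat x)$ be the string of parities of $\hat x_t$ for the first $\ell$ good indices $t$. Put
\[
\omega(j)=\frac{5(m+j-2)}{N},\qquad r_t=1+\frac{2\hat x_t}{N}.
\]
Using brackets for indicators, define
\begin{align*}
S_1&=\sum_{i=1}^{2m}(\text{number of ones in Bob's first $i$ placements}),\\
S_2&=[\beta=\Q]\,\bigl(2\omega(\hat\tau)[\alpha=\PP]-\omega(\hat\tau)^2[\alpha=\Q]\bigr),\\
S_3&=[\alpha=\beta=\Q]\sum_{t\text{ good}}\bigl(2r_t[\hat\tau=t]-r_t^2[\hat\tau=t+1]\bigr),\\
S_4&=D(s(\hat x),y),
\end{align*}
with $S_4=0$ if there are fewer than $\ell$ good indices. The term $S_1$ rewards Bob for keeping a zero, $S_2$ is his bet, and $S_3$ is Alice's bet. With $\nu=N^{-1/2}$ and $\eps=N^{-4}$, let
\[
p_0=\nu\,(1+[\alpha=\PP]),\qquad
p=p_0-\eps S_1-\eps^2S_2+\eps^3S_3+\eps^4S_4 .
\]
Everything on which $p$ depends can be read by probes.

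\paragraph{Payoff phase.}
This phase lets Alice win with probability close to $p$. The path continues with plain nodes for Alice alternating with coin nodes for Bob. We divide the coins into $21\log_2N$ groups, each of $O(\log N)$ pairs. Following von Neumann \cite{vN}, a group yields the first bit of its first unequal pair, or $0$ if there is none. A circuit reads these bits as a binary fraction and outputs $1$ iff that fraction is less than $p$.

We may assume that the circuit consists of NAND gates of fan-in and fan-out at most two, and that each input feeds one wire. We turn it into a game in the manner of Geography \cite{Schaefer}. Every gate and input is a plain node. Every wire is a path with a positive even number of interior plain nodes, directed away from the output. The output gate is the last node of the main path and is filled by Bob. The only successor of an input is a probe whose condition is that this input equals $1$.

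\paragraph{The drawing.}
Lay out the main path from left to right. Up to the first node of the announcement phase, let its heights alternate between $0$ and $1$, and put the corresponding exits at heights $-1$ and $2$. Continue at height $0$, with the two alternatives of each announcement at heights $\pm1$. Put each probe and its input at the point of the inspected node, and put the gates at further points of height $0$. Route each wire vertically to a row of its own, along that row, and vertically to its other end, using two nodes at each point visited. A wire can start and finish just above or just below a gate, as the condition on centres requires. This is a $c$-drawing for an absolute constant $c$, and Lemma~\ref{lem:script} provides the board.

The number $T$ of nodes is polynomial in $|w|$ and $\log N$. We can therefore take $N$ to be a power of four, polynomial in $|w|$, with $N\ge T^4$. Then
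\[
T\nu=o(1),\qquad T/N=o(\nu),\qquad |p-p_0|=o(1/N),
\]
and in particular $0<p<1$. Every play has $O(T)$ draws. A draw yields a given digit, or a given non-digit tile that is in the bag, with probability
\begin{equation}\label{eq:draw}
\tfrac12\bigl(1+O(T/N)\bigr)\qquad\text{or}\qquad\tfrac1N\bigl(1+O(T/N)\bigr),
\end{equation}
respectively. Over a whole play these errors multiply to $1+O(T^2/N)$. The racks stay full, so the final deductions cancel.

\subsection{A simplified game}

A player follows the \emph{routine} by obeying the first applicable rule below.
\begin{enumerate}
\item If your rack is lucky and an exit of any type is available, take it.
\item If you are Alice and there is a pause, keep $\A$ and one rare tile, $\PP$ if you have it and $\Q$ otherwise. Exchange the other five tiles.
\item Fill a next node that is not an exit, if you can. Otherwise pass.
\end{enumerate}

The \emph{simplified game} is played on the same script, with exits open only to lucky racks. It stops as soon as one of the following happens:
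\begin{itemize}
\item a player takes an exit, and wins;
\item Alice fills some $b_t$, and loses;
\item a player fails to place outside a pause, and loses;
\item six turns of a pause go by without a placement, and Alice wins;
\item both show nodes are filled, and Alice receives the payoff $p$.
\end{itemize}
A win pays Alice $1$ and a loss pays her $0$.

\begin{fact}\label{f:simple}
Whatever a player can guarantee in the simplified game while following the routine, that player can guarantee in the Scrabble position, up to an error of $N^{-20}$.
\end{fact}

\begin{proof}
A player on the routine keeps his or her key during the exchange phase, so the opponent cannot use it to exit. We check that a win for this player in the simplified game can be turned into a real win.

Alice's lead is $W$ before $b_t$, then $-3W$ before $a_t$, and $3W$ before $b'_t$. After $b'_m$ it is $-3W$. A player who takes an exit at one of these moments goes ahead, and no further placement is possible. If Bob fails to fill $b_1$, the game ends with Alice ahead. If he fails to place after $a_t$, she takes the $\A$-exit. If Alice fills $b_t$, or fails to place after it, her lead is at most $5W$ and Bob wins by the $\B$-exit. Alice is ahead throughout a pause.

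After $b'_m$ we use the scoring device of \cite{LMS}. The player to move trails by $3W$, and every node is worth $6W$. Apart from the exit of $b'_m$, which the next placement closes, the availability of a node does not depend on the rack. Suppose that one player fails to place and the other places whenever possible. Either nothing more can be filled, or the latter goes $9W$ ahead and then never leads by less than $3W$. So the first player who fails to place loses.

It remains to consider the payoff phase when both players keep placing. Bob's coins are complete refills, taken from fixed disjoint places in a random ordering of the bag. Given the play up to the shows they are therefore exchangeable. By \eqref{eq:draw}, each pair is unequal with conditional probability at least $1/100$. With enough pairs, every group has an unequal pair except with probability $N^{-21}$, and in that case the extracted bits are independent and uniform. So the circuit outputs $1$ with probability $p\pm N^{-20}$.

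Finally, the player who moves after a gate or input has been filled wins iff its value is $1$. For an input this is the condition of its probe. At a gate the player chooses a wire and also fills the node at its far end, and so wins iff some argument of the gate is $0$. Alice moves after the output gate. \qed
\end{proof}

From now on we work in the simplified game. Let $x_t$ be the number of zeros that Alice discards in pause $t$. If she discards a $\Q$, she counts it as a digit chosen by a private fair coin. Let $\tau$ be the first cycle in which Bob draws a $\Q$, with $\tau=m$ if he draws none in the first $m-1$ cycles.

An \emph{honest} player follows the routine and also does the following.
\begin{itemize}
\item At plain nodes and nodes of type five, the player is \emph{greedy}: he or she places the largest admissible tiles in the order $0<1<\A<\B$, in a fixed arrangement.
\item The player plays the sealed game optimally, with fresh private coins. Alice uses $s(x)$ as her secret, or $0^\ell$ if it is undefined.
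\item The player reports truthfully: $\hat x=x$ for Alice, and $\hat\tau=\tau$ for Bob.
\end{itemize}
Thus in the exchange phase honest Bob always retains $\B$ and either a $0$ or a $\Q$. We will bound what each player can achieve against an honest opponent.

\subsection{Exchange Phase}

\begin{fact}\label{f:usual}
Suppose that one player follows the routine and the other is honest.
\begin{enumerate}
\item If Bob is honest then, given everything Alice has seen at any moment before the shows, he has drawn a rare tile with probability $O(T/N)$.
\item If Alice is honest then, given everything Bob has seen at any moment of the exchange phase when he is not lucky, she has drawn a rare tile with probability $O(T/N)$.
\end{enumerate}
\end{fact}

\begin{proof}
Take a history in which the honest player makes $j\ge1$ rare draws, and replace them by zeros. The observer sees no difference. Indeed, a greedy Bob does not place the extra zeros, and Alice always places the five tiles she has just obtained by exchanging (or her initial zeros).

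The observer's own rare draws remain possible. In the first case the replacement only leaves more rare tiles in the bag. In the second, Bob has drawn at most one rare tile, a $\Q$, and in the new history the bag holds one $\Q$ at that moment rather than at most two. By \eqref{eq:draw}, the old history has at most $O((4/N)^j)$ times the probability of the new one. Each new history arises from at most $O(T)^j$ old ones. Summing over $j$ proves both claims. \qed
\end{proof}

\begin{fact}\label{f:routine}
Against an honest opponent, neither player gains by leaving the routine.
\end{fact}

\begin{proof}
Consider a first departure from the routine, and condition on what the departing player has seen. Declining an exit cannot help. Every other departure loses at once, except for a wrong exchange or a pass during a pause. We show that these cost at least $1/(2N)$, however the player continues, if $p$ is replaced by $p_0$. This suffices because $|p-p_0|=o(1/N)$.

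Fix the complete history so far. Call a continuation \emph{quiet} if all its draws are digits, and let $z$ be its payoff. For a pair consisting of one of its draws and a non-digit tile then in the bag, let $z'$ be the expected payoff if that draw gives that tile and all later draws are digits. Two or more non-digit draws have probability $O(T^2/N^2)$, so by \eqref{eq:draw} the expected payoff is
\begin{equation}\label{eq:first}
\mathbb E\Bigl[z+\frac1N\sum_{\text{pairs}}(z'-z)\Bigr]+O(T^2/N^2),
\end{equation}
where the expectation is over quiet continuations. There are $O(T)$ pairs, so the expression in brackets is always $z+O(T/N)$.

Call a pair a \emph{chance} if the draw is Alice's, occurs in the exchange phase, and would make her rack lucky. Let $C$ be the number of chances. When $z\le2\nu$, a chance with $z'=1$ contributes $1-z$ to the sum, while all pairs with $z'\le2\nu$ together contribute $O(T\nu)=o(1)$.

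\smallskip\noindent\emph{Alice departs.}
Suppose first that Bob has drawn only digits. Let $z_0=2\nu$ if Alice holds $\PP$, and $z_0=\nu$ otherwise. Whatever she does, $z\le z_0$. Moreover $z'\le2\nu$ for every pair other than a chance, since one more non-digit cannot stop Bob from placing. So the bracket in \eqref{eq:first} is at most $z+(C+o(1))/N$.

Under the routine it equals $z_0+(C_0+o(1))/N$, where $C_0$ is counted as follows. Each remaining pause gives her ten draws, five in the exchange and five in the next refill. If she holds $\PP$, each draw gives one chance, namely $\E$. Otherwise it gives two, $\E$ and the other $\Q$.

Now take a quiet continuation after the departure. If $z<z_0$, she loses at least $\nu$, which outweighs $O(T/N)$. If $z=z_0$, she has at least five digits after every pause and never gives up $\PP$. For each remaining pause there are three cases.
\begin{itemize}
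\item She keeps $\A$ and the prescribed rare tile. She then has at most as many chances as under the routine, with equality only if she exchanges all five other tiles.
\item She is left without $\A$, and has no chances.
\item She is left with $\A$ and no rare tile. She then has at most $6+5$ chances, against $20$ under the routine.
\end{itemize}
Hence $C\le C_0-1$, and the departure costs at least $(1-o(1))/N$.

If Bob has drawn a rare tile, then either he is lucky and wins regardless, or he holds one $\Q$ and still $z\le z_0$. In both cases the routine maximizes $z$, so the departure gains $O(T/N)$. By Fact~\ref{f:usual} this changes the expectation by only $O(T^2/N^2)=o(1/N)$.

\smallskip\noindent\emph{Bob departs.}
Suppose first that Alice has drawn only digits. Then $z\in\{\nu,1\}$. Every chance has $z'=1$, since Bob is not lucky and cannot prevent her from exiting. Under the routine the bracket is $\nu+(C_0+o(1))/N$, where $C_0$ again denotes the number of chances in routine play.

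If $z=1$ after the departure, Bob loses far more than $1/N$. If $z=\nu$, Alice makes all her scheduled draws, and the bag contains every rare tile it would have contained under the routine. She also makes at least one extra exchange, with $\E$ in the bag. So $C\ge C_0+5$, and the bracket is at least $\nu+(C_0+5-o(1))/N$.

If Alice has drawn a rare tile, there are three cases. She may be lucky, and then $z=1$ whatever Bob does. She may be unable to fill her next node, and then the routine gives $z=0$. Otherwise her only rare tile is $\PP$, and $z\ge2\nu$ with equality under the routine. So the routine minimizes $z$, and by Fact~\ref{f:usual} these cases again contribute a gain of at most $o(1/N)$. \qed
\end{proof}

\begin{fact}\label{f:greedy}
Against honest Alice, a Bob who follows the routine does not gain by a non-greedy placement in the exchange phase.
\end{fact}

\begin{proof}
His choice of digits does not affect the bag, the draws, whether the game ends early, or $\alpha$. The number of ones in his first $i$ placements is the number he has drawn before the $i$-th, less one if he then retains a $1$. Greedy play never retains a $1$, and the first non-greedy placement does. On every play that reaches the shows this lowers $S_1$ by at least one. It costs him $\eps$, while the remaining terms of $p$ total $O(\eps^2)$. \qed
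\end{proof}

\subsection{Announcement Phase}

We may now assume that the opponent of the honest player obeys Facts~\ref{f:routine} and~\ref{f:greedy}. The draws do not depend on the announcements.

\begin{fact}\label{f:tau}
Against honest Alice, it is optimal for Bob to announce $\hat\tau=\tau$.
\end{fact}

\begin{proof}
Just before he announces $\hat\tau$, tell him $x$ and all the tiles that he will draw and Alice will place before the shows. This can only help him. Condition on all his information. Alice's moves in $y$ say nothing further about the tiles, since they depend only on this information and on independent coins. Only $S_2$ and $S_3$ involve $\hat\tau$, and both vanish unless $\beta=\Q$. So assume that his only rare draw is one $\Q$.

We have $\alpha=\Q$ exactly when Alice draws only digits. We have $\alpha=\PP$ exactly when she draws $\PP$ in the refill after some $a_t$ with $t<m$, and any other rare tiles she draws are single $\Q$'s in later such refills. These are discarded in the following pause. Any other rare draw either ends the game early or leaves her with two rare tiles at the show.

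In a play with $\alpha=\PP$, replace each of her rare draws by the digit that her coin assigned to the $\Q$ discarded in the following pause. This gives a play with $\alpha=\Q$ and the same information for Bob. Fix such an image and consider its preimages.

A preimage whose only replaced draw is $\PP$ is specified by $t<m$ and by one of the five draws of that refill. Drawing $\PP$ and tossing the right coin has probability about $1/(2N)$, against $1/2$ for the digit. In addition, if $t<\tau$, then Bob draws his $\Q$ from a bag containing two copies instead of one. By \eqref{eq:draw}, the probability of this preimage relative to its image is
\[
\frac{1+[t<\tau]}{N}\bigl(1+O(T^2/N)\bigr).
\]
Preimages with two or more replaced draws have total relative probability $O(T^2/N^2)$. Writing $q=\Pr[\alpha=\Q]$, we obtain $\Pr[\alpha=\PP]=\rho q$ with
\[
\rho=\frac5N\sum_{t=1}^{m-1}\bigl(1+[t<\tau]\bigr)+O(T^3/N^2)=\omega(\tau)+o(1/N).
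\]
Therefore $\mathbb E[S_2]=q\bigl(\rho^2-(\omega(\hat\tau)-\rho)^2\bigr)$. Values of $\omega$ are at least $5/N$ apart, so a false report lowers $\mathbb E[S_2]$ by at least $24q/N^2$. It changes $\mathbb E[S_3]$ by at most $6q$, because $|S_3|\le3[\alpha=\Q]$. Since $24\eps^2/N^2>6\eps^3$, the true report is optimal. \qed
\end{proof}

\begin{fact}\label{f:x}
Let Bob be honest. Condition on $y$ and on all the tiles that Alice draws and Bob places before the shows. Then $\hat x=x$ maximizes $\mathbb E[S_3]$. If Alice draws only digits, any report that is false at a good index lowers $\mathbb E[S_3]$ by at least $N^{-3}$.
\end{fact}

\begin{proof}
If Alice draws a rare tile, then $\alpha\ne\Q$ and $S_3=0$. So assume she does not, and let $\pi_j$ be the conditional probability that $\beta=\Q$ and $\tau=j$.

Fix a good index $t$. Honest Bob places every $1$ at his first opportunity. So if $\beta=\Q$ and $\tau\in\{t,t+1\}$, his twenty draws in cycles $t$ and $t+1$ are nineteen zeros and a $\Q$. Moving this $\Q$ from the $i$-th of his draws in cycle $t+1$ to the $i$-th in cycle $t$ is a bijection from the plays counted by $\pi_{t+1}$ to those counted by $\pi_t$. Alice sees no difference.

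We compare the probabilities of two corresponding plays exactly. Each draw contributes the number of copies of its letter in the bag, divided by the size of the bag. The denominators agree, as do the numerators for the letters $1$ and $\Q$. Now follow the number of zeros in the bag, from its initial value $u_0$ to its final value $u_1$. Drawing a zero contributes the current number and lowers it by one. Hence the product of these numerators is $u_0!/u_1!$ times the product of the numbers reached as the discarded zeros go back one by one.

The two plays have the same $u_0$ and $u_1$, and the numbers reached differ only in pause $t$. There they are $u+1,\dots,u+x_t$ if $\tau=t+1$, for some $u=N/2+O(T)$. They are $u+2,\dots,u+x_t+1$ if $\tau=t$, because Bob then holds one zero fewer. The ratio of the probabilities is $(u+x_t+1)/(u+1)$. Summing over the bijection gives
\[
\pi_t=\rho_t\pi_{t+1},\qquad \rho_t=1+\frac{2x_t}{N}+O(T/N^2).
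\]
So the index $t$ contributes
\[
2r_t\pi_t-r_t^2\pi_{t+1}=\pi_{t+1}\bigl(\rho_t^2-(r_t-\rho_t)^2\bigr)
\]
to $\mathbb E[S_3]$. This is largest for $\hat x_t=x_t$, and any other report loses at least $3\pi_{t+1}/N^2$.

It remains to bound $\pi_{t+1}$. By Fact~\ref{f:usual}, Bob draws only digits with conditional probability at least $1/2$. In such a play, replace his first draw of cycle $t+1$, which is a zero, by $\Q$. His placements do not change, since greedy play always leaves him a spare zero. This map is injective and multiplies probabilities by $(2-o(1))/N$. Thus $\pi_{t+1}\ge1/(2N)$. \qed
\end{proof}

\subsection{The value of the position}

Let $v$ be the value of the sealed game. Let $\theta_0$ be the expected payoff of honest play in the simplified game when the term $\eps^4S_4$ is omitted.

If Alice is honest, Facts~\ref{f:routine}--\ref{f:tau} let us assume that Bob follows the routine, is greedy in the exchange phase and reports $\tau$. The expected payoff is then
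\begin{equation}\label{eq:value}
\theta_0+\eps^4\,\mathbb E[D(s(x),y)],
\end{equation}
where $D$ is read as $0$ if the game ends early or $s(x)$ is undefined.

If Bob is honest, we may assume that Alice follows the routine. Apply Fact~\ref{f:x}, which conditions on all she could know when she reports. When she draws only digits, a report that is false at a good index costs at least $\eps^3N^{-3}$ and gains at most $\eps^4$, which is less. Reports at other indices have no effect. She draws a rare tile with probability $o(1)$, and then gains at most $\eps^4$. So her expected payoff is at most \eqref{eq:value} plus $o(\eps^4)$.

To estimate the expectation in \eqref{eq:value}, replace all draws by independent fair digits. By \eqref{eq:draw} this changes it by $o(1)$. Now the game never ends early. The odd indices $t\le m-2$ are good independently with probability $2^{-20}$, so there are $\ell$ good indices with probability $1-o(1)$. Each $x_t$ counts the zeros in the refill after $a_t$, which is discarded unseen. So $s(x)$ is uniform and independent of all the tiles Bob sees, and the players are playing the sealed game with some additional randomness. The expectation is therefore at least $v-o(1)$ if Alice is honest, and at most $v+o(1)$ if Bob is honest.

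By Fact~\ref{f:simple}, the value of the Scrabble position is
\[
\theta_0+N^{-16}\bigl(v+o(1)\bigr).
\]
Put $\theta=\theta_0+N^{-16}/2$. The value is at least $\theta+N^{-16}/5$ if $w\in L$, and at most $\theta-N^{-16}/5$ otherwise.

The number $\theta_0$ is computable in polynomial time. Under honest play, the turn number and the contents of the bag and the racks form a Markov chain with polynomially many states. By linearity, $\theta_0$ is a known combination of the probabilities of polynomially many events, each involving the state at a bounded number of turns. Finally, enlarging the board by empty squares makes the size $n$ satisfy $n^{-\delta}\le N^{-16}/5$. This proves Theorem~\ref{thm:main}. \qed

\begin{corollary}
For a fixed dictionary over 21 letters and every $\delta>0$, finding the best move is EXPTIME-hard, even if there are only two legal placements and one of them is better than every other move by at least $n^{-\delta}$.
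\end{corollary}

\begin{proof}
Attach two copies of the script to one root, drawn two units of height apart with the root between their first nodes. We may take $c$ large enough for this. In the second copy replace $S_4$ by $1/2$, so that its value is $\theta+o(N^{-16})$. Bob loses unless he starts one of the copies, and the first is better for him exactly when $w\notin L$. Pad the board as before. \qed
\end{proof}

\section{Scrabble without exchanges or hidden racks}

Both features of the game used above are needed, unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

\begin{theorem}\label{thm:pspace}
Suppose that racks hold seven tiles, and that either exchanges are forbidden or all drawn and discarded tiles are visible to both players. Then the value of a position of size $n$ can be computed within $2^{-n}$ in polynomial space.
\end{theorem}

The proof, given in the appendix, decomposes the game along its public history, as in \cite{BJB}. The point particular to Scrabble is that when no tile returns to the bag, the probability of a sequence of draws does not depend on their order. The ratios in Facts~\ref{f:tau} and~\ref{f:x} carry information precisely because exchanges destroy this symmetry.

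\section{Conclusions}

On unbounded boards and with a suitable fixed dictionary, Scrabble with hidden racks and exchanges is EXPTIME-complete, although it lasts only polynomially many turns and hides only fourteen tiles. Lampis, Mitsou and So{\l}tys identified two hard tasks for a player: forming a word and placing it. Reasoning about discarded tiles is a third, and it is strictly harder unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

Our reduction relies on correlations of order $1/N$, and it leaves open the complexity of approximating the value within a fixed constant. We have also not shown that our positions, with their scores and racks, arise in play from an empty board. Does hardness persist for such positions? Does it persist for an English word list?

\begin{thebibliography}{99}

\bibitem{BC} N.~Ballard and T.~Y. Chow. Bluffing in Scrabble. arXiv:2509.10471.

\bibitem{Brier} G.~W. Brier. Verification of forecasts expressed in terms of probability. \emph{Monthly Weather Review} 78, 1950.

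\bibitem{BJB} N.~Burch, M.~Johanson and M.~Bowling. Solving imperfect information games using decomposition. In \emph{AAAI}, 2014.

\bibitem{CCMTV} A.~Chakrabarti, G.~Cormode, A.~McGregor, J.~Thaler and S.~Venkatasubramanian. Verifiable stream computation and Arthur--Merlin communication. In \emph{CCC}, 2015.

\bibitem{DH} E.~D. Demaine and R.~A. Hearn. Playing games with algorithms: algorithmic combinatorial game theory. In \emph{Games of No Chance 3}, pages 3--56, 2009.

\bibitem{FK} U.~Feige and J.~Kilian. Making games short. In \emph{STOC}, 1997.

\bibitem{FKS} J.~Feigenbaum, D.~Koller and P.~Shor. A game-theoretic classification of interactive complexity classes. In \emph{Structure in Complexity Theory}, 1995.

\bibitem{GPR} F.~Gensbittel, M.~P\k{e}ski and J.~Renault. Value-based distance between information structures. arXiv:2109.06656.

\bibitem{KM} D.~Koller and N.~Megiddo. The complexity of two-person zero-sum games in extensive form. \emph{Games and Economic Behavior} 4, 1992.

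\bibitem{LMS} M.~Lampis, V.~Mitsou and K.~So{\l}tys. Scrabble is PSPACE-complete. \emph{Journal of Information Processing} 23(3):284--292, 2015. arXiv:1201.5298.

\bibitem{MRZ} N.~Miller, P.~Resnick and R.~Zeckhauser. Eliciting informative feedback: the peer-prediction method. \emph{Management Science} 51, 2005.

\bibitem{vN} J.~von Neumann. Various techniques used in connection with random digits. \emph{NBS Applied Mathematics Series} 12, 1951.

\bibitem{Schaefer} T.~J. Schaefer. On the complexity of some two-person perfect-information games. \emph{Journal of Computer and System Sciences} 16, 1978.

\end{thebibliography}

\appendix

\section{Postponed proofs}

\subsection{Proof of Lemma \ref{lem:sealed}}

Bisecting a computation encoded by low-degree polynomials is the method of \cite{FK}. Checking a claimed value along a line through a secret point is also standard; see for example \cite{CCMTV}.

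Take a deterministic one-tape machine deciding $L$. For some $k$ polynomial in $|w|$, its computation is a sequence $c_0,\dots,c_{2^k}$ of strings of length $2^k$. Each cell of $c_{i+1}$ is a known function of at most three cells of $c_i$, and cell $0$ of the last string holds the verdict. Identify the symbols with elements of a prime field $\mathbb F$ of size greater than $4k+1$. Let $f_i:\mathbb F^k\to\mathbb F$ be the multilinear extension of $c_i$.

Alice \emph{seals} a string by announcing its exclusive or with unused bits of her secret. She \emph{opens} it by announcing the string itself, which $D$ can check. The first player to open falsely or to send a message of the wrong form loses.

The game maintains indices $i<j$ and a claim by Bob of the form $f_j(z)=v$. Initially $i=0$, $j=2^k$, and he claims that the verdict is rejection. When $i>0$ there is also a sealed pair $(r,u)$, called the \emph{sample}, which is supposed to satisfy $u=f_i(r)$.

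\begin{enumerate}
\item While $j>i+1$, let $h=(i+j)/2$. Alice seals $4k$ pairs in $\mathbb F^k\times\mathbb F$. Bob selects one, and she opens all the others. He may accept, in which case $i$ becomes $h$ and the selected pair becomes the sample. Otherwise he names an opened pair $(r,u)$ and a value $v\ne u$. Then $j$ becomes $h$ and his claim becomes $f_h(r)=v$.

\item Now $j=i+1$. For each coordinate $e$ in turn, Bob states values $v_0,v_1$ for $f_j$ at the two points obtained by setting $z_e$ to $0$ and $1$. They must satisfy $(1-z_e)v_0+z_ev_1=v$. Alice chooses one as his new claim. At the end the claim concerns a cell of $c_j$. Bob states symbols for the cells of $c_i$ on which it depends, consistent with his claim, and Alice chooses one. The claim now has the form $f_i(z)=v$ with $z\in\{0,1\}^k$.

\item If $i=0$, Alice wins iff the claim is false, which $D$ checks directly. Otherwise she announces $d\in\mathbb F^k$. Bob announces a univariate polynomial $g$ of degree at most $k$ with $g(0)=v$. She then announces $\lambda\in\mathbb F$ and opens the sample $(r,u)$. She wins iff $r=z+\lambda d$ and $g(\lambda)\ne u$.
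\end{enumerate}
All messages can be given fixed polynomial lengths, and $D$ has polynomial size.

Suppose $w\notin L$. Bob makes only true claims, selects pairs uniformly, and accepts iff all opened pairs are correct. In a given round he accepts an incorrect sample with probability at most $1/(4k)$, and there are $k$ rounds. If the final sample is correct, he wins with $g(X)=f_i(z+Xd)$. So Alice wins with probability at most $1/4$.

Suppose $w\in L$. Alice seals correct pairs at independent uniform points. Bob's first claim is false, every claim he makes in step 1 is false, and in step 2 she can always choose a false one. If $i=0$ she wins. Otherwise, the point $r$ of the sample is uniform given everything Bob has seen. She picks $\lambda$ uniformly from $\mathbb F\setminus\{0\}$ and announces $d=(r-z)/\lambda$. Then $\lambda$ is still uniform given his view. The polynomials $g(X)$ and $f_i(z+Xd)$ differ at $0$, so they agree at $\lambda$ with probability at most $k/(|\mathbb F|-1)\le1/4$. \qed

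\subsection{Proof of Lemma \ref{lem:script}}

Each node will be a horizontal bar of tiles, and each link a vertical bar. The square where the bar of a link meets the bar of one of its nodes is left empty, and is a hole of that node.

A node belongs to at most one link as a successor and at most one as a predecessor. These use holes that are not windows. The link of a probe uses a window or the third hole of a plain node. We give every remaining hole a link of its own, so that each hole belongs to exactly one link.

\paragraph{Letters.}
Besides the seven playable letters we use fourteen \emph{static} ones: a filler $\#$, a window mark $*$, seven letters naming the types, and five labels $\mathsf f,\mathsf n,\bar1,\bar\PP,\bar\Q$. Bars consist of $\#$'s, with the following exceptions.
\begin{itemize}
\item A $*$ stands immediately to the right of each window.
\item The type of a node stands two squares to the right of its last hole.
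\item A label stands immediately below each hole. It is $\mathsf n$ if, within that link, the node is a successor or the inspecting probe. It is $\bar\sigma$ for a window being tested for the letter $\sigma$. Otherwise it is $\mathsf f$.
\end{itemize}

\paragraph{Dictionary.}
Let $K$ be a sufficiently large multiple of $20$, depending only on $c$, and put $W=25K$. The \emph{skeleton} of a string is obtained by deleting its $\#$'s. The dictionary contains the strings of length between $2$ and $150K$ in which every playable letter has a static letter immediately on each side, and whose skeleton is one of the following, where $\sigma,\sigma'$ stand for playable letters:
\begin{enumerate}
\item[(a)] a string without playable letters;
\item[(b)] an admissible filling of some type, with a $*$ after each window, followed by the letter of that type;
\item[(c)] $\sigma$ followed by one label other than $\mathsf n$;
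\item[(d)] $\sigma'\mathsf n$ concatenated, in either order, with $\sigma\mathsf f$ or with $\sigma\bar\sigma$.
\end{enumerate}
In (b) the windows may be any of the holes, and are read from left to right.

\paragraph{Layout.}
Replace each point of the drawing by a $K\times K$ block. Give each node a row through its block. Give each link a column through the block of one of its nodes, choosing the inspected node for the link of a probe. Use only rows and columns divisible by $20$, and use different ones for objects whose blocks are within distance $400$. This can be done greedily when $K$ is large. Permute the columns of the windows of each node so that they appear in the desired order. The condition on heights ensures that the centre of a link has its middle hole.

A vertical bar extends $30$ squares beyond its extreme holes, so its length is at most $5K$. We show below that the vertical words formed when a given node is filled have a fixed total length. Together with the possible bonus of $50$, this is at most $36K$. Choose the length of the horizontal bar so that the placement scores exactly the worth of the node. This length lies between $14K$ and $150K$.

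The holes of a node span at most $7K$ squares. So we can position its bar to extend at least $30$ squares beyond them, with both ends in columns congruent to one of $7,\dots,17$ modulo $20$. Any length allows this, because the differences of these residues cover all residues. Bars in the same line are far apart, and where unrelated bars cross, both have a $\#$.

To connect the board, fill all rows and columns congruent to $4$ modulo $20$ with $\#$'s, and index their crossings by $(i,j)\in\mathbb Z^2$. Cut the segment from $(i,j)$ to $(i+1,j)$ if $i+j\equiv0\pmod3$, and the segment from $(i,j)$ to $(i,j+1)$ if $i+j\equiv1\pmod3$. A cut deletes the two squares at residues $9$ and $10$. The resulting periodic grid has words of length at most $60$. It is connected: the uncut segments join each diagonal $i+j\equiv2$ to the next in a zigzag, and the remaining diagonals are attached by matchings. It also crosses every piece into which the holes divide a bar. We keep the part within a sufficiently wide constant margin of a rectangle containing the bars, and discard components that meet no bar.

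Finally, fill the root with zeros. All words on the board now belong to the dictionary.

\paragraph{Legal placements.}
A new tile must lie in a word, and so needs static letters on two opposite sides. By the choice of residues, the only such empty squares are holes. The horizontal word through a filled hole contains no label, so it must be of kind (b). Hence the whole node is filled, admissibly. Every node has more than one hole, so the placement is horizontal and fills exactly one node $v$.

Assume inductively that the filled nodes form a path from the root. The hole by which $v$ is a successor has label $\mathsf n$. Its vertical word must be of kind (d), so a predecessor $u$ of $v$ is filled. If $u$ were not the last node of the path, its other successor would be filled too. The vertical word would then contain three playable letters, which is forbidden. So $v$ is a successor of the last filled node. If $v$ is a probe, its other hole labelled $\mathsf n$ gives a word of kind (d) exactly when its condition holds.

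Conversely, let $v$ be a successor of the last filled node $u$. No other node of the link containing the arc $uv$ is filled, so this link gives a word of kind (d). By acyclicity no successor of $v$ is filled, and by induction no probe inspecting $v$ is filled. So each hole of $v$ whose label is not $\mathsf n$ gives a word of kind (c). Every admissible filling of $v$ is therefore legal, subject to its condition if $v$ is a probe.

This description also determines the extent of every vertical word formed, except when $v$ has two predecessors. In that case the word runs from one end of the bar up to the hole of the unused predecessor. The two possibilities have the same length, because the bar extends equally far at both ends. So the score of $v$ is fixed, as required. \qed

\subsection{Proof of Theorem \ref{thm:pspace}}

If all draws and discards are visible, we have a game of perfect information with chance moves and polynomial depth. Depth-first evaluation with polynomially many bits of precision suffices.

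Suppose instead that exchanges are forbidden. All moves are then public. There are polynomially many possible racks, and polynomially many moves at each turn. A public history $h$ and the current racks $r,s$ determine the multiset of letters drawn so far. Since no tile returns to the bag, every sequence of draws consistent with $(h,r,s)$ has the same probability. Call it $c_h(r,s)$, and set it to $0$ if the multiset is impossible. It is a ratio of products of falling factorials and lies in $[0,1]$.

Let $a,b$ be nonnegative vectors indexed by racks. Let $V_h(a,b)$ be the value of the game that continues from $h$ after the racks $(r,s)$ are dealt with weight $a_rb_sc_h(r,s)$, each player seeing only his or her own. The weights need not sum to one. We want $V_h$ for the empty history and two unit vectors. When the game is over, $V_h$ is an explicit sum.

Suppose Alice is to move. Let $M_\mu(r,r')$ be the number of sequences of letters that, drawn after the move $\mu$, turn the rack $r$ into $r'$. We claim that
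\[
V_h(a,b)=\max\sum_\mu V_{h\mu}(a^\mu M_\mu,\,b),
\]
where the maximum is over decompositions $a=\sum_\mu a^\mu$ into nonnegative vectors, with $a^\mu$ supported on the racks that permit $\mu$.

Such a decomposition describes her randomization at this turn. Once it is fixed, what she can guarantee is the sum of what she can guarantee after each public move $\mu$. After $\mu$, an old rack $r$, a sequence of draws leading to $r'$, and a rack $s$ for Bob have joint weight $a^\mu_rb_sc_{h\mu}(r',s)$. So given $r'$, her old rack and her draws are independent of $s$ and do not affect the rest of the game. They serve only as private randomness, and summing over them does not change the value. This proves the claim. By the minimax theorem, the symmetric formula with a minimum holds when Bob is to move.

All vectors in this recursion have $\ell_1$-norm at most $2^{\mathrm{poly}(n)}$. Since payoffs and the numbers $c_h$ lie in $[0,1]$,
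\[
|V_h(a,b)-V_h(a',b)|\le\|a-a'\|_1\|b\|_1,
\]
and likewise for $b$. Restrict all decompositions to multiples of $2^{-q}$, rounding down and assigning the remainder to the pass, and evaluate the final sums to $q$ bits. The recursion has polynomial depth and each sum has polynomially many terms, so the total error is at most $2^{\mathrm{poly}(n)-q}$. A polynomial $q$ makes it at most $2^{-n}$. Enumerating the restricted decompositions depth-first uses polynomial space. \qed

\end{document}
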